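# THE COST OF INEXACT LINEAR SEARCHES IN MEMORYLESS CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method is called memoryless if each new direction, and its final correction, is a linear combination of the current gradient, the last direction and the last gradient difference. We study such methods on strictly convex quadratics in $n\ge3$ variables. Arithmetic is exact, an upper bound on the Hessian is known, and coefficients are computed from step lengths and inner products. With exact linear searches, $n$ searches suffice. With arbitrary nonzero steps, we show that $\lfloor 3(n-1)/2\rfloor$ are necessary and $\lceil 3(n-1)/2\rceil$ are sufficient. If the trial step is accepted except on at most $s\le (n-3)/2$ occasions, when it is shortened, the optimal number is exactly $n+s$. One extra stored vector restores termination in $n$ searches. For $n\geq 7$, two are necessary and sufficient to recover the intermediate conjugate gradient iterates as well.

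## 1. Introduction

The attraction of conjugate gradient methods for large problems is that they keep very few vectors. Most of them form the new direction from three:

$$d_{k+1}\in\operatorname{span}\{g_{k+1},\,d_k,\,y_k\},\qquad y_k=g_{k+1}-g_k. \tag{1.1}$$

This is true of the methods of Hestenes and Stiefel [1], Fletcher and Reeves [2], Perry [3], and Hager and Zhang [4], and of Shanno's memoryless quasi-Newton update [5]. With exact linear searches they minimize a strictly convex quadratic in at most $n$ searches.

The known ways of keeping this property under inexact searches use more storage. Nazareth and Nocedal [6] showed that the Gram-Schmidt coefficients repeat along rows, so that the effect of old directions can be accumulated. Their algorithm, as written, carries four extra vectors, and it reaches the minimum by a correction after $n$ arbitrary nonzero steps. Dixon's gradient prediction method [7] needs two extra vectors. So does the first-order construction of Ansari-Önnestam and Forsgren [8].

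These are sufficiency results. The lower bounds of which we are aware address other questions, such as recurrences for nonsymmetric matrices [9] or the number of matrix-vector products when storage is unlimited [10]. We ask how many of the extra vectors in [6] are needed, and what happens if all of them are given up.

For the methods defined in Section 2, with $n\ge 3$, arbitrary nonzero steps and a known upper bound on the Hessian, the answer is as follows.

| Extra vectors | Optimal worst-case number of searches | Can the exact-search iterates always be recovered? ($n\ge7$) |
|---|---|---|
| 0 | between $\lfloor 3(n-1)/2\rfloor$ and $\lceil 3(n-1)/2\rceil$ | no |
| 1 | $n$ | no |
| 2 or more | $n$ | yes [7] |

The first row is the main result. Finite termination survives inexact searches with no extra vector at all, but it takes half as long again. The lower bound holds for almost every quadratic and almost every sequence of steps, so making the searches nearly exact does not remove it.

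The loss can also be charged to individual searches. Each shortened trial step costs exactly one further search in the worst case, up to $(n-3)/2$ such steps. This may be compared with the result of Kolda, O'Leary and Nazareth [11] that full-memory Broyden methods with exact searches lose at most one step for each skipped update.

Sections 2 and 3 contain definitions and classical material. The lower bounds are derived in Sections 4 and 5, and the algorithms are given in Section 6.

## 2. Notation

(a) $\psi$ is a quadratic on $\mathbb R^n$ with positive definite Hessian $A$ and minimum point $x_{\min}$. A number $L\ge\|A\|$ is given. A *problem* is a pair $(A,g_1)$, where $g_k$ denotes the gradient at $x_k$. "Almost every" refers to Lebesgue measure.

(b) The $k$-th *search* receives $x_k,g_k,d_k$. It returns a step $\lambda_k\ne0$, the point $x_{k+1}=x_k+\lambda_kd_k$, and $g_{k+1},y_k$. We allow $d_k=0$; such a search is void but is counted.

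(c) A *method with $m$ extra vectors* holds $m$ further vectors during each search. Initially these and $d_1$ are multiples of $g_1$. After the $k$-th search it forms $d_{k+1}$, the new extra vectors and a correction $e$ as linear combinations of $g_{k+1},d_k,y_k$ and the old extra vectors. The coefficients may be any Borel functions of $n$, $L$, $\lambda_1,\dots,\lambda_k$ and the products $g_i^Tg_j$, $i,j\le k+1$. These data also determine all differences of function values along the lines searched. Scalar storage is not counted.

The point $x_{k+1}+e$ is the *answer* after $k$ searches. The method *terminates* when its answer is $x_{\min}$. It is *memoryless* if $m=0$.

(d) $\mathcal P_j$ is the space of real polynomials in $t$ of degree at most $j$, and
$$U_j(P,D)=\{aP+bD:\ a,b\in\mathcal P_j\}.$$

(e) $\mu$ is the measure on the spectrum of $A$ for which $\int p\,d\mu=g_1^Tp(A)g_1$. Its moments are $c_l=\int t^l\,d\mu$, and its number of atoms is $r\le n$. We assume $g_1\ne0$. Its monic orthogonal polynomials are $p_0,\dots,p_r$. The zeros of $\pi=p_r$ are the atoms.

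(f) A *Pick function* is a nonconstant rational function
$$f(t)=\kappa+\gamma t+\sum_i\frac{w_i}{\xi_i-t}, \tag{2.1}$$
with $\kappa$ real, $\gamma\ge0$, $w_i>0$ and distinct real $\xi_i$. Its degree is its number of poles, including $\infty$ if $\gamma>0$. On the real line it takes values in $\mathbb R\cup\{\infty\}$.

## 3. Preliminaries

Let $\Omega$ be the set of vectors $c=(c_0,\dots,c_{2n-1})$ that arise from problems with $r=n$ and $\|A\|<L$. It is open, because the map from atoms and weights to moments has a nonsingular Jacobian of confluent Vandermonde type. A *slice* is a nonempty subset of $\Omega$ obtained by fixing $c_0,\dots,c_l$ for some $l\le2n-2$. It carries Lebesgue measure in the remaining moments.

**Lemma 1.**

(i) *A property that holds for almost every $c\in\Omega$ holds for almost every problem.*

(ii) *For $1\le k\le n$, $p_k$ depends rationally on $c_0,\dots,c_{2k-1}$. Altering $c_{2k-1}$ alone adds to it a nonzero multiple of $p_{k-1}$.*

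(iii) *A fixed nonzero polynomial is coprime to $\pi$ almost everywhere on each slice.*

(iv) *A fixed finite-dimensional space of polynomials contains a nonzero multiple of $\pi$ either at every point of a slice or at almost none.*

**Proof.** (i) Almost every problem has $r=n$ and $\|A\|<L$. The map $(A,g_1)\mapsto c$ is polynomial. Its differential is onto at some point, hence almost everywhere, so null sets have null preimages.

(ii) The coefficients of $p_k$ solve the nonsingular linear system $\int t^hp_k\,d\mu=0$, $0\le h<k$. Only the right-hand side of the last equation involves $c_{2k-1}$. The change in $p_k$ is therefore nonzero, lies in $\mathcal P_{k-1}$, and is orthogonal to $\mathcal P_{k-2}$.

(iii) Vary $c_{2n-1}$ alone. Since $p_n$ and $p_{n-1}$ have no common zero, (ii) shows that a given number is a zero of $\pi$ for at most one value of $c_{2n-1}$.

(iv) The condition says that reduction modulo $\pi$ is not injective on the space. It is expressed by the vanishing of minors that are rational functions of $c$. $\square$

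Pick functions are exactly the real rational functions that map the upper half-plane into itself [12]. Composition on either side with a real Möbius transformation of positive determinant therefore preserves the class, and it preserves the degree. A Pick function increases strictly between its poles.

The next lemma belongs to the theory of Löwner interpolation and multipoint Padé approximation [12], [13].

**Lemma 2.** *Let $f$ be a Pick function of degree $r$ that is one-to-one on a compact interval $I$, and let $1\le j<r$. Given $2j+1$ distinct points of $I$, there is a Pick function of degree $j$ that equals $f$ at these points and at no other point of $I$.*

**Proof.** See Appendix 1.

## 4. Basic Relations

Put $u=x_1-x_{\min}$. We represent a point $x_{\min}+P(A)u$ by the polynomial $P$, and a vector $Q(A)u$ by $Q$. Starting from $P_1=1$, we carry out the operations of the method on the polynomials themselves. If $x_k$ and $d_k$ are represented by $P_k$ and $D_k$, then $g_k$ and $y_k$ are represented by $tP_k$ and $\lambda_ktD_k$, and

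$$P_{k+1}=P_k+\lambda_kD_k. \tag{4.1}$$

Polynomials of points have the value 1 at $t=0$, and those of vectors have the value 0. We have $\deg P_k\le k-1$, and the vectors held during the $k$-th search have degree at most $k$. A point is $x_{\min}$ exactly when $\pi$ divides its polynomial.

Since $g_i=P_i(A)g_1$,
$$g_i^Tg_j=\int P_iP_j\,d\mu. \tag{4.2}$$
By induction we obtain the following restriction on what a method can know.

**(K)** *The polynomials formed after $k$ searches depend only on $c_0,\dots,c_{2k}$ and $\lambda_1,\dots,\lambda_k$.*

Conversely, as long as $\deg P_i=i-1$, the products $g_k^Tg_{k+1}$ and $g_{k+1}^Tg_{k+1}$ yield the two new moments $c_{2k-1}$ and $c_{2k}$. No discarded vector is needed for this. The matrix $(c_{i+j})_{i,j=0}^k$ first becomes singular at $k=r$, and its null vector then gives $\pi$.

For a memoryless method,
$$D_{k+1}=\ell D_k+\gamma\,tP_{k+1},\qquad \ell\in\mathcal P_1,\quad\gamma\in\mathbb R. \tag{4.3}$$
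The directions available after the $k$-th search are the elements of $U_1(P_k,D_k)$ with value 0 at $t=0$. The available answers are those with value 1. Moreover,
$$U_j(P_{k+1},D_{k+1})\subseteq U_{j+1}(P_k,D_k). \tag{4.4}$$

Fix an integer $s\ge0$ with $2s+2<n$. Call a pair $(P,D)$ *blocked* on a slice if, almost everywhere on the slice, $U_s(P,D)$ contains no nonzero multiple of $\pi$. The next lemma shows that a method cannot escape this condition unless the step takes one of a few special values.

**Lemma 3.** *Let $P(0)=1$ and $D(0)=0$, and let $(P,D)$ be blocked on a slice $\Sigma$. For all but at most $2s+2$ values of $\lambda$, every pair*
$$P'=P+\lambda D,\qquad D'=\ell D+\gamma\,tP'\qquad(\ell\in\mathcal P_1,\ \gamma\in\mathbb R)$$
*is blocked on $\Sigma$.*

**Proof.** Suppose there are $2s+3$ distinct values $\lambda^{(i)}$, with corresponding $\ell_i$ and $\gamma_i$, for which the new pair is not blocked. By Lemma 1(iv), each of these spaces $U_s(P',D')$ contains a nonzero multiple of $\pi$ at every point of $\Sigma$.

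No $\ell_i$ is zero. Otherwise $U_s(P',D')\subseteq\mathcal P_{s+1}P'$, and this space contains no nonzero multiple of $\pi$ when $\pi$ is coprime to $P'$. Let $\theta_i$ be the zero of $\ell_i$, with $\theta_i=\infty$ if $\ell_i$ is constant.

Let $\Sigma'$ consist of the points of $\Sigma$ at which $U_s(P,D)$ contains no nonzero multiple of $\pi$, $\pi$ is coprime to $P$, and $\pi$ vanishes at no finite $\theta_i$. This set has full measure. Fix a point of it. Call $(a,b)\in\mathcal P_{s+1}^2$ a *relation* if $aP+bD$ is a nonzero multiple of $\pi$.

If $a',b'\in\mathcal P_s$, then $a'P'+b'D'=aP+bD$ with $a=a'+\gamma tb'$ and $b=\lambda a+\ell b'$. Thus for each $i$ there is a relation satisfying
$$b-\lambda^{(i)}a\in\ell_i\,\mathcal P_s. \tag{4.5}$$

*The relation is unique up to a scalar.* For two relations $(a,b)$ and $(\tilde a,\tilde b)$, elimination of $D$ shows that $\pi$ divides $(a\tilde b-\tilde ab)P$. Since $\pi$ is coprime to $P$ and $2s+2<n$, we get $a\tilde b=\tilde ab$. All relations are therefore of the form $h\,(a_0,b_0)$, with one coprime pair $(a_0,b_0)$ and a polynomial $h$. Put
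$$F=a_0P+b_0D\ne0,\qquad h_0=\pi/\gcd(\pi,F).$$
Then $h_0$ divides $h$, and $h_0(a_0,b_0)$ is itself a relation. By the definition of $\Sigma'$, one of its entries has degree exactly $s+1$. Hence $h/h_0$ is constant.

*Its ratio does not depend on the point of $\Sigma'$.* The entries of the relation have common zeros only at zeros of $\pi$, and their coefficients of $t^{s+1}$ are not both zero. So (4.5) gives
$$(b_0/a_0)(\theta_i)=\lambda^{(i)},\qquad i=1,\dots,2s+3,$$
whether $\theta_i$ is finite or infinite. In particular the $\theta_i$ are distinct. A rational function of degree at most $s+1$ is determined by its values at $2s+3$ points. Hence $b_0/a_0$ is the same throughout $\Sigma'$, and so is $F$, up to a scalar.

By Lemma 1(iii), $\pi$ is coprime to $F$ at some point of $\Sigma'$. There $h_0=\pi$, which has degree $n>s+1$. This is a contradiction. $\square$

## 5. Implications

No method, whatever its storage, can be expected to terminate in fewer than $n$ searches. Indeed, fix the steps. By (K), the polynomial of an answer after fewer than $n$ searches does not depend on $c_{2n-1}$. By Lemma 1, that answer is wrong for almost every problem.

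For memoryless methods more is true.

**Theorem 1.** *Let $0\le s\le(n-3)/2$. Fix a memoryless method and nonzero steps $\lambda_1,\dots,\lambda_{n-s-1}$. For almost every problem and almost every $(\lambda_{n-s},\dots,\lambda_{n-1})$, the method does not terminate in fewer than $n+s$ searches, whatever the later steps are.*

*In particular, for $n\ge3$, almost every problem and almost every $(\lambda_1,\dots,\lambda_{n-1})$, it needs at least $\lfloor3(n-1)/2\rfloor$ searches.*

**Proof.** Let $E_k$ be the set of $(c,\lambda_{n-s},\dots,\lambda_{n-1})$ for which $U_s(P_k,D_k)$ contains a nonzero multiple of $\pi$. It is a Borel set. We show that it is null for $k=n-s,\dots,n$.

(i) Let $k=n-s$, and fix $c_0,\dots,c_{2k-2}$. By (K), the space $U=U_s(P_k,D_k)$ is constant on the resulting slice. It lies in $\mathcal P_n$ and has dimension at most $2s+2$.

Suppose the pair is not blocked. Then $\pi\in U$ throughout the slice. So $U$ also contains the $2s+1$ derivatives $\partial\pi/\partial c_l$, $2k-1\le l\le2n-1$. Differentiating the equations $\int t^h\pi\,d\mu=0$, $h<n$, gives
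$$\int t^h\,\frac{\partial\pi}{\partial c_l}\,d\mu=\begin{cases}0,&h<l-n,\\-1,&h=l-n.\end{cases}$$
The derivatives are thus linearly independent. They have degree less than $n$, so together with $\pi$ they form a basis of $U$. Every member of this basis is orthogonal to $\mathcal P_{n-2s-2}$.

Since $P_k,tP_k,\dots,t^sP_k\in U$, it follows that $P_k$ is orthogonal to $\mathcal P_{k-2}$. Hence $P_k$ is a multiple of $p_{k-1}$. But $P_k=P_{k-1}+\lambda_{k-1}D_{k-1}$ depends only on $c_0,\dots,c_{2k-4}$, because the steps up to $\lambda_{k-1}$ are fixed. By Lemma 1(ii), it is a multiple of $p_{k-1}$ for at most one value of $c_{2k-3}$. Fubini's theorem shows that $E_{n-s}$ is null.

(ii) Suppose $E_k$ is null, where $n-s\le k\le n-1$. For almost every choice of $c_0,\dots,c_{2k}$ and of the free steps before $\lambda_k$, the pair $(P_k,D_k)$ is blocked on the corresponding slice. Given $\lambda_k$, the next pair is constant on that slice, by (K). By (4.3) and Lemma 3, it is blocked for all but finitely many $\lambda_k$. Hence $E_{k+1}$ is null.

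(iii) Let $n\le N<n+s$. By (4.4), the answer after $N$ searches lies in
$$U_1(P_N,D_N)\subseteq U_{N-n+1}(P_n,D_n)\subseteq U_s(P_n,D_n).$$
Its value at 0 is 1, so outside $E_n$ it is not divisible by $\pi$. The case $N<n$ was treated above, and Lemma 1(i) completes the proof of the first statement.

For the second, take $s=\lfloor(n-3)/2\rfloor$ and integrate over the steps that were fixed. $\square$

N.B. For almost every problem, the second bound holds with probability one whenever each step has a conditional density, however closely that density is concentrated about the exact step. The problems with spectrum in a given open subinterval of $(0,L)$ form an open set, so good conditioning does not help either.

The algorithm of [6] does more than terminate. After $k$ searches it can supply the minimum point $\hat x_{k+1}$ of $\psi$ on $x_1+\operatorname{span}\{g_1,\dots,A^{k-1}g_1\}$, whose polynomial is $p_k/p_k(0)$. Two extra vectors are enough for this. One keeps $\hat x_k-x_k$ and the gradient at $\hat x_k$, and runs the linear conjugate gradient recurrences using $Ad_k=y_k/\lambda_k$, as in [7]. We now show that one is not enough.

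**Theorem 2.** *Let $n\ge7$. No method with at most one extra vector gives the answer $\hat x_{k+1}$ after $k$ searches, for both $k=4$ and $k=5$, on all problems and for all nonzero steps.*

**Proof.** Suppose there is such a method. Let $S_k$ represent the extra vector held during the $k$-th search, and put
$$W_k=\operatorname{span}\{P_k,tP_k,D_k,S_k\}\subseteq\mathcal P_k,\qquad V_k=W_k+\operatorname{span}\{tD_k\}.$$
Then $W_{k+1}\subseteq V_k$, and $V_k$ contains the answer after $k$ searches.

Fix the steps, let $c\in\Omega$, and let $k$ be 4 or 5. All degrees involved are less than $n$, so $p_k\in V_k$. By (K), $V_k$ is unaffected by a change in $c_{2k-1}$. Lemma 1(ii) therefore gives $p_{k-1}\in V_k$.

Also $\deg D_k=k$. Otherwise, by (4.2), the answer would be unaffected by a change in $c_{2k-1}$. It follows that $V_k\cap\mathcal P_k=W_k$.

Thus $p_4,p_5\in W_5\subseteq V_4$ and $p_3\in V_4$. The three-term recurrence gives $tp_4\in V_4$. This holds throughout $\Omega$, so varying $c_7$ gives $tp_3\in V_4$, and then $p_2\in V_4$. Consequently $p_2,p_3,p_4\in W_4$.

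Since $\dim W_4\le4$, some nonzero combination of $P_4$ and $tP_4$ lies in the span of $p_2,p_3,p_4$. It is orthogonal to $1$ and $t$. Hence $\Delta(P_4)=0$ for every $c\in\Omega$ and all steps, where
$$\Delta(P)=\int P\,d\mu\int t^2P\,d\mu-\Big(\int tP\,d\mu\Big)^2.$$
However, $\Delta(P_1)=c_0c_2-c_1^2>0$. If $\Delta(P_k)\ne0$, then $\Delta(P_k+\lambda D_k)$ vanishes for at most two values of $\lambda$. The first three steps can therefore be chosen so that $\Delta(P_4)\ne0$, a contradiction. $\square$

## 6. Algorithms

**Theorem 3.** *For $n\ge2$ and given $L\ge\|A\|$, there is a memoryless method that terminates in at most $\lceil3(n-1)/2\rceil$ searches, on every problem and for all nonzero steps.*

**Proof.** The method has two phases. The first finds $\pi$. The second reduces a representation of a multiple of $\pi$ by one degree per search. Each reduction needs a real zero of a polynomial that depends on the step, and the first phase is designed to guarantee these zeros.

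*First phase.* Take
$$d_1=-g_1,\qquad d_{k+1}=d_k-\gamma_kg_{k+1},\qquad\gamma_k>0. \tag{6.1}$$
Then $\deg D_k=\deg P_{k+1}=k$. For $f_k=-D_k/P_k$ we have
$$f_1=t,\qquad\tilde f_k=\frac{f_k}{1-\lambda_kf_k},\qquad f_{k+1}=\tilde f_k+\gamma_kt.$$
Choose
$$\gamma_k=\begin{cases}-\tilde f_k(L)/(2L)&\text{if }\tilde f_k(L)\text{ is finite and negative},\\1&\text{otherwise.}\end{cases} \tag{6.2}$$

We claim that $f_k$ is a Pick function of degree $k$, has a pole at $\infty$, and is one-to-one on $[0,L]$. This is true of $f_1$. If it is true of $f_k$, then $\tilde f_k$ is a Pick function of degree $k$ that is one-to-one on $[0,L]$. It vanishes at 0, and it is finite at $\infty$ because $\lambda_k\ne0$. So $f_{k+1}$ is a Pick function of degree $k+1$ with a pole at $\infty$.

If $\tilde f_k$ has no pole in $(0,L)$, then $f_{k+1}$ increases strictly there and is one-to-one on $[0,L]$. Otherwise $\tilde f_k$ has exactly one pole $\xi$ in $[0,L]$. It cannot take the value 0 again, so it is negative on $(\xi,L]$. By (6.2), $f_{k+1}(L)<0$. Thus $f_{k+1}$ is increasing and nonnegative on $[0,\xi)$, and increasing and negative on $(\xi,L]$. This proves the claim.

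After $r$ searches the method knows $r$ and $\pi$, by Section 4. If $r=1$, with atom $\tau$, it answers $x_2-g_2/\tau$.

Otherwise put $j=\lfloor r/2\rfloor$. Apply Lemma 2 to $f_r$ on $[0,L]$, using the zeros of $\pi$ and, if $r$ is even, one more point of $(0,L]$. Write the interpolant as $a/b$ in lowest terms. It differs from $f_r(0)=0$ at $t=0$, so we may scale to make $a(0)=1$. Then
$$\Phi=aP_r+bD_r$$
is divisible by $\pi$ and has $\Phi(0)=1$. It therefore represents $x_{\min}$.

*Second phase.* Suppose that after the $k$-th search
$$\Phi=aP_k+bD_k,\qquad a(0)=1,\qquad a/b\text{ a Pick function of degree }j\text{ in lowest terms}. \tag{6.3}$$
Put $\tilde b=b-\lambda_ka$. Then $\Phi=aP_{k+1}+\tilde bD_k$, and $a/\tilde b$ is again a Pick function of degree $j$ in lowest terms.

If $j=1$, then $\Phi\in U_1(P_k,D_k)$ is an available answer and the method terminates.

If $j\ge2$, expand $a/\tilde b$ as in (2.1).

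- If $\gamma>0$, put $\ell=1$ and $\eta=\gamma$.
- If $\gamma=0$, let $\xi_1$ be the smallest pole, and put $\ell=t-\xi_1$ and $\eta=\kappa$.

In either case $\ell$ divides $\tilde b$, and $\ell a/\tilde b-\eta t$ is a Pick function of degree $j-1$. This is clear in the first case. In the second,
$$\frac{\ell a}{\tilde b}-\eta t=\text{constant}+\sum_{i\ge2}\frac{w_i(\xi_i-\xi_1)}{\xi_i-t}.$$
Now set
$$D_{k+1}=\ell D_k+\eta\,tP_{k+1},\qquad b'=\tilde b/\ell,\qquad a'=a-\eta\,tb'. \tag{6.4}$$
This direction has the form (4.3). We have $\Phi=a'P_{k+1}+b'D_{k+1}$ and $a'(0)=1$. The polynomials $a'$ and $b'$ are coprime, and $a'/b'=\ell a/\tilde b-\eta t$. So (6.3) holds after the next search, with $j-1$ in place of $j$.

The total number of searches is $r+\lfloor r/2\rfloor-1=\lceil3(r-1)/2\rceil$. $\square$

We turn to backtracking searches, which try $\lambda_k=1$ and either accept it or return a step in $(0,1)$. The next method treats a shortened step as the correct step for a problem with one more eigenvalue.

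The change of measure it uses is the classical Geronimus transformation (see [14] for modifications by linear divisors). Goujaud, Taylor and Dieuleveut [15] used orthogonal polynomials of a modified spectral measure to dispense with linear searches when the minimum value of $\psi$ is known.

**Theorem 4.** *Given $L\ge\|A\|$, there is a memoryless method with the following property. If all steps lie in $(0,1]$ and at most $s$ of them differ from 1, it terminates in at most $n+s$ searches. For $s\le(n-3)/2$, no memoryless method can guarantee fewer.*

**Proof.** The last statement follows from Theorem 1, with $\lambda_{n-s},\dots,\lambda_{n-1}\in(0,1)$ and all other steps equal to 1.

For the construction, let $\nu$ be a positive measure with finitely many atoms in $(0,\infty)$. Given $\theta$ to the right of these atoms and $M>0$, put
$$\nu'=\frac{\nu}{\theta-t}+M\delta_\theta. \tag{6.5}$$
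Then $(\theta-t)\nu'=\nu$. Hence the total mass of $\nu'$ and the moments of $\nu$ up to order $l$ determine the moments of $\nu'$ up to order $l+1$.

Begin by applying (6.5) to $\mu$, with $\theta=2L$ and total mass $2c_0/L$. The corresponding $M$ is positive, since $\int d\mu/(2L-t)\le c_0/L$. Call the resulting measure $\nu$. Further transformations will be applied to it, and after $k$ searches its moments will always be known up to order $2k+1$.

Let $q$ be the current number of atoms of $\nu$, so that initially $q=r+1$. Let $Z_0,\dots,Z_q$ be its orthogonal polynomials. Their zeros are positive, so we can normalize by $Z_i(0)=1$. The leading coefficient of $Z_i$ then has sign $(-1)^i$. Since $Z_q$ vanishes at every atom, it represents $x_{\min}$.

We maintain, before the $k$-th search,
$$P_k=Z_{k-1},\qquad D_k=Z_k-Z_{k-1},\qquad k<q. \tag{6.6}$$
For $k=1$ this defines $d_1$. After the search, $Z_{k+1}$ is known, and it lies in $U_1(P_k,D_k)$ by the three-term recurrence. The method gives it as its answer, and so terminates if $k+1=q$. Otherwise, if $\lambda_k=1$, it continues with the same $\nu$.

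If $0<\lambda_k<1$, put $P=P_{k+1}=\lambda_kZ_k+(1-\lambda_k)Z_{k-1}$. This polynomial is $\nu$-orthogonal to $\mathcal P_{k-2}$, and therefore
$$\theta^k\int\frac{P\,d\nu}{\theta-t}=(1-\lambda_k)\int t^{k-1}Z_{k-1}\,d\nu+\int\frac{t^kP\,d\nu}{\theta-t}.$$
The first term on the right is known and has sign $(-1)^{k-1}$. The second is $O(1/\theta)$, with a bound computable from $P$, the mass of $\nu$ and its largest atom. For large $\theta$, $P(\theta)$ has sign $(-1)^k$. The method can thus choose $\theta$ beyond the atoms of $\nu$ so that
$$M=-\frac1{P(\theta)}\int\frac{P\,d\nu}{\theta-t}>0.$$

For the measure $\nu'$ of (6.5) we then have $\int P\,d\nu'=0$. Its mass is the known quantity
$$\frac1{P(\theta)}\int\frac{P(\theta)-P(t)}{\theta-t}\,d\nu.$$
Since $P$ is $\nu'$-orthogonal to 1 and to $(\theta-t)\mathcal P_{k-2}$, it is the normalized orthogonal polynomial $Z'_k$ of $\nu'$. Moreover $Z'_{k+1}$ is $\nu$-orthogonal to $\mathcal P_{k-1}$, so
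$$Z'_{k+1}\in\operatorname{span}\{Z_k,Z_{k+1}\}\subseteq U_1(P_k,D_k).$$
We may therefore take $D_{k+1}=Z'_{k+1}-Z'_k$ and replace $\nu$ by $\nu'$. This restores (6.6).

Each shortened step increases $q$ by one. Thus $q\le r+1+s$ throughout, and termination occurs within $r+s$ searches. $\square$

With one extra vector, the initial measure of this proof can be kept throughout.

**Corollary.** *Given $L\ge\|A\|$, there is a method with one extra vector that terminates in at most $n$ searches, on every problem and for all nonzero steps.*

**Proof.** Let $z_k$ be the point represented by $Z_k$ for the initial measure $\nu$, so that $z_0=x_1$ and $z_{r+1}=x_{\min}$. The normalized recurrence has the form
$$Z_{k+1}-Z_k=\alpha_ktZ_k+\beta_k(Z_k-Z_{k-1}).$$
Search along $d_k=z_k-x_k$ and keep the extra vector $v_k=z_k-z_{k-1}$. Then $\deg P_{k+1}=k$, so $\alpha_k$ and $\beta_k$ are known after the $k$-th search. The gradient at $z_k$ is $g_k+y_k/\lambda_k$. Hence
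$$v_{k+1}=\alpha_k(g_k+y_k/\lambda_k)+\beta_kv_k,\qquad d_{k+1}=(1-\lambda_k)d_k+v_{k+1},$$
and $x_{\min}=x_{r+1}+d_{r+1}$. $\square$

The number of scalars used by these algorithms depends only on the number of searches made. Since a method sees a problem only through $\mu$, the worst-case bounds also apply to Hessians of much larger order with $n$ distinct eigenvalues. In that setting the scalar storage is negligible.

The algorithms are meant to show that the bounds can be attained, and we make no claim about their behavior under rounding or on nonquadratic functions. Two questions remain. For even $n$, Theorems 1 and 3 differ by one search. We also do not know whether the count of Theorem 3 can be achieved without a bound $L$.

## APPENDIX 1

**Proof of Lemma 2**

A continuous one-to-one image of $I$ cannot be the whole circle $\mathbb R\cup\{\infty\}$. After composing $f$ with a Möbius transformation of positive determinant, we may therefore assume that it has no pole in $I$. Next, change the variable to $-1/(t-t_0)$, with $t_0$ slightly to the left of $I$. This reduces the problem to the case
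$$f(t)=\kappa+\sum_{i=1}^r\frac{w_i}{\xi_i-t},$$
with every $\xi_i$ to the right of $I$.

Let $\omega$ be the monic polynomial whose zeros are the $2j+1$ given points. Let $\sigma$ be the positive measure with mass $w_i/\omega(\xi_i)$ at $\xi_i$, and let $\sigma_j$ be its $j$-point Gauss rule. This rule has positive weights and is exact on $\mathcal P_{2j-1}$. Its nodes lie to the right of $I$; let $Q$ be the monic polynomial with these zeros.

As a polynomial in $\xi$, the quotient $(\omega(\xi)-\omega(t))/(\xi-t)$ is monic of degree $2j$. Its integral against $\sigma-\sigma_j$ is therefore a constant $\kappa'$, independent of $t$. Define
$$\varphi(t)=\kappa+\kappa'+\int\frac{\omega(\xi)}{\xi-t}\,d\sigma_j(\xi).$$
This is a Pick function of degree $j$. For $t\in I$,
$$f(t)-\varphi(t)=\omega(t)\int\frac{d(\sigma-\sigma_j)(\xi)}{\xi-t}=\frac{\omega(t)}{Q(t)^2}\int\frac{Q(\xi)^2}{\xi-t}\,d\sigma(\xi). \tag{A.1}$$
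The second equality holds because $(1-Q(\xi)^2/Q(t)^2)/(\xi-t)$ is a polynomial of degree $2j-1$ in $\xi$, and $Q$ vanishes at the nodes of $\sigma_j$.

Since $\sigma$ has more than $j$ atoms, the last integral in (A.1) is positive on $I$. The zeros of $f-\varphi$ in $I$ are therefore exactly those of $\omega$. Undoing the two Möbius transformations completes the proof. $\square$
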